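# Exact Randomization Inference for Average Dynamic Causal Effects with Unbounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample randomization tests of an average causal effect have required binary outcomes or known bounds. I show that no bound is needed when potential outcomes are linear with arbitrary unit-specific coefficients and the instrument is continuous. The setting is a short panel with an autoregressive instrument whose persistence and innovation law are unknown. I maximize a randomization $p$-value over the persistence and over every array of effects with the hypothesized average, which gives a valid test at every sample size. The main result is that maximizing over this unbounded set, whose dimension grows with the sample, preserves power. The maximized $p$-value is asymptotically the larger of the usual robust $p$-value and the mass $q$ of the largest atom of the innovation law. With continuous innovations, exactness therefore has no first-order cost. No procedure escapes the role of $q$: the best limiting power of an exact level-$\alpha$ test is $\min\{1,\alpha/q\}$. Exact confidence sets of length $O_p(N^{-1/2})$ remain available under linear spillovers of unknown pattern and unrestricted size.

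## 1 Introduction

Instrumented local projections (Jordà, 2005) measure how a treatment affects later outcomes, on average, in a population whose members respond differently. Picchetti (2026) develops design-based inference for them in short panels. In that framework potential outcomes are linear with unit-specific coefficients, and the instrument is an autoregression with unknown persistence $\rho_0$. The resulting tests are exact under a sharp null that gives every unit the same response. Under a weak null, which restricts only an average response, they are valid asymptotically and for bounded coefficients.

The difference between these guarantees is real. Section 5 gives a population with Gaussian innovations in which the usual robust test, at nominal level 5%, rejects a true weak null with probability approaching 44%. With a binary instrument nothing can be done about such failures. One unit may have an enormous effect that is concealed half of the time, so no exact test has power above $2\alpha$.

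In this paper I ask whether the average effect can nevertheless be tested exactly in the linear panel model, with no restriction on heterogeneity. It can, because a large linear response is hard to conceal from a continuous instrument. An affine function with large coefficients is small only near a hyperplane, and the instrument path rarely falls there. The largest observed residual therefore bounds the largest unobserved deviation from the average effect.

The test is simple to describe. I regress the outcome on the instrument path and form the usual clustered $t$-statistic, with the standard error floored at a multiple of the largest residual. I then maximize its randomization $p$-value over the persistence and over all sharp nulls that imply the weak null. Validity in finite samples is immediate (Theorem 1). The difficulty is to show that the maximum can be small.

Theorem 2 does this through a tail bound that is uniform over all potential outcomes. Theorem 3 identifies the limit,
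$$p^{\sup}=\max\{q,\;p^{\mathrm{conv}}\}+o_p(1),$$
where $p^{\mathrm{conv}}$ is the conventional normal $p$-value and $q$ is the largest atom of the innovation law. Proposition 1 shows that a finite critical value already exists when $N$ is about $2(T+2)/\alpha$. Theorem 4 shows that consistent exact tests exist if and only if $q\le\alpha$. Theorem 5 allows every unit's treatment to affect every other unit. These results concern what is statistically possible. I do not provide an efficient algorithm for the maximization.

**Related work.** The framework and the maximization over $\rho$ come from Picchetti (2026), who builds on Dufour (2006). Maximizing over the potential-outcome tables compatible with a weak null is due to Rigdon and Hudgens (2015) and Chiba (2015), for binary outcomes; see also Li and Ding (2016). Sudijono, Dobriban and Tchetgen Tchetgen (2026) show that one Fisher test suffices for binary outcomes in balanced designs, and they describe validity beyond binary outcomes as an open challenge. Ding (2025), Sandoval et al. (2026) and Freidling (2026) obtain intervals from concentration inequalities for outcomes with a known range. Caughey et al. (2023) allow unbounded outcomes but target quantiles of the effects. Studentized randomization tests (Chung and Romano, 2013; Wu and Ding, 2021) are valid for averages only in the limit.

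Romano and Wolf (2000) combine exactness with first-order efficiency for the mean of a bounded variable. Bahadur and Savage (1956) show that inference on a mean fails without such a restriction, and Theorem 4 adapts their perturbation argument. The idea that an observation bounds its own scale goes back to confidence intervals from a single observation (Abbott and Rosenblatt, 1962; Edelman, 1990). To my knowledge it has not been used for design-based inference on average effects.

Under unknown interference, Sävje, Aronow and Hudgens (2021) restrict the amount of interference. Lu, Li and Liu (2024) give asymptotic intervals for linear spillovers with bounded coefficients. Theorem 5 needs neither restriction, but it needs an instrument with small atoms.

Section 2 describes the framework and Section 3 the estimand. Section 4 presents the test and the theorems, Section 5 works through an example, and Section 6 concludes. Proofs are in the Appendix.

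## 2 Framework

### 2.1 Potential outcomes

For units $i\in[N]$ and periods $t\in[T]$ the data are an instrument $Z_{i,t}$, a treatment $X_{i,t}$ and an outcome $Y_{i,t}$. The initial values $Z_{i,0}$ are also observed.

**Assumption 1 (Linear potential quantities).** For all $i$ and $t$,
$$X_{i,t}=X_{i,t}(0)+\pi_{i,t}Z_{i,t},\qquad Y_{i,t}=Y_{i,t}(\mathbf 0)+\sum_{p=0}^{t-1}\beta_{i,t,p}X_{i,t-p}.$$

This collects Assumptions 1–3 of Picchetti (2026). The potential quantities $X_{i,t}(0)$, $Y_{i,t}(\mathbf 0)$, $\pi_{i,t}$ and $\beta_{i,t,p}$ are arbitrary real numbers. They are held fixed, as are the $Z_{i,0}$, with which they may be related in any way.

### 2.2 Assignment mechanism

**Assumption 2 (Exchangeable innovation paths).** $Z_{i,t}=\rho_0Z_{i,t-1}+\varepsilon_{i,t}$, where $\rho_0$ lies in a known compact interval $\mathcal R$. The vectors $\varepsilon_i=(\varepsilon_{i,1},\dots,\varepsilon_{i,T})'$ are exchangeable across units.

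The cross-sectional randomization hypothesis of Picchetti (2026) implies this exchangeability. Unit roots, common period shocks and serially dependent innovations are allowed, and no moments are required. For a candidate $\rho$, write $\varepsilon_{i,t}(\rho)=Z_{i,t}-\rho Z_{i,t-1}$.

## 3 Estimands

Fix a horizon $h\le T-1$. From here on, sums over $t$ run over $\{1,\dots,T-h\}$. The target is
$$\bar\beta_h=\frac{\sum_{i,t}\pi_{i,t}\,\beta_{i,t+h,h}}{\sum_{i,t}\pi_{i,t}}.$$
If $\pi_{i,t}\ge0$, this is a convex average of horizon-$h$ effects. It does not involve $\rho_0$.

With a constant innovation variance, $\bar\beta_h$ equals the filtered estimand of Picchetti (2026) when $h=0$ or $\rho_0=0$. Otherwise the filtered estimand adds terms in the effects of later treatments. I remove those terms by controlling for leads of the instrument, following Alloza, Gonzalo and Sanz (2025).

For a hypothesized value $\theta$, let $V_{i,t}=Y_{i,t+h}-\theta X_{i,t}$. By Assumption 1 there are fixed $a_{i,t}$ such that
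$$V_{i,t}=a_{i,t}+\sum_{s=1}^{t+h}b_{i,t,s}Z_{i,s},\qquad b_{i,t,s}=\pi_{i,s}\big(\beta_{i,t+h,t+h-s}-\theta\,\mathbf 1\{s=t\}\big).\tag{1}$$

## 4 Randomization Inference without Bounding the Effects

### 4.1 Sharp and weak null hypotheses

**Definition 1 (Weak null).** $\mathbb H_0^w(\theta)$ states that $\sum_{i,t}\pi_{i,t}(\beta_{i,t+h,h}-\theta)=0$.

This says that $\bar\beta_h=\theta$ whenever $\bar\beta_h$ is defined. Equivalently, the array $b$ in (1) belongs to the hyperplane
$$\mathcal B=\Big\{b:\ \sum_{i,t}b_{i,t,t}=0\Big\}.$$

Each pair $(\rho,b)\in\mathcal R\times\mathcal B$ is a sharp null. For a permutation $g$ of the units, it imputes the data
$$Z^g_{i,0}=Z_{i,0},\qquad Z^g_{i,s}=\rho Z^g_{i,s-1}+\varepsilon_{g(i),s}(\rho),\qquad V^g_{i,t}=V_{i,t}+\sum_{s=1}^{t+h}b_{i,t,s}(Z^g_{i,s}-Z_{i,s}).$$

### 4.2 Statistics and $p$-values

For an array $U$, write $U_{\cdot t}$ for a column and $U_{i\cdot}$ for a row. For each $t$, regress $V_{\cdot t}$ on $\mathbf 1,Z_{\cdot0},\dots,Z_{\cdot,t+h}$ by least squares. Let $\hat u_{\cdot t}$ be the residual, and write the coefficient on $Z_{\cdot t}$ as $\hat\psi_{\cdot t}'V_{\cdot t}/N$. Thus $\hat\psi_{\cdot t}$ lies in the span of the regressors, has inner product $N$ with $Z_{\cdot t}$, and is orthogonal to the other regressors. Define
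$$\hat A=\sum_{i,t}\hat\psi_{i,t}V_{i,t},\qquad \hat s^2=\sum_i\Big(\sum_t\hat\psi_{i,t}\hat u_{i,t}\Big)^2,\qquad \hat\ell^2=\frac1N\sum_{i,t}\hat\psi_{i,t}^2,\qquad \hat m=\max_i\|\hat u_{i\cdot}\|.$$

The conventional Anderson–Rubin $p$-value, clustered by unit, is $p^{\mathrm{conv}}=2\bar\Phi(|\hat A|/\hat s)$, where $\bar\Phi$ is the standard normal upper tail. I use the statistic
$$S=\frac{|\hat A|}{\max\{\hat s,\ N^{1/3}\hat\ell\,\hat m\}},$$
which involves neither $\rho$ nor $b$. By convention $0/0=0$ and $a/0=\infty$ for $a>0$. The panel has *full rank* if $Z_{\cdot1},\dots,Z_{\cdot T}$ are linearly independent modulo $\mathrm{span}(\mathbf 1,Z_{\cdot0})$. If it does not, set $S=0$.

Let $S^g$ be the statistic computed from $(Z^g,V^g)$, and let $\mathbb P_g$ refer to a uniformly random permutation. The $p$-values are
$$p(\rho,b)=\mathbb P_g(S^g\ge S),\qquad p^{\sup}=\sup_{\rho\in\mathcal R}\ \sup_{b\in\mathcal B}\ p(\rho,b).$$

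**Theorem 1 (Exact level under the weak null).** *Suppose Assumptions 1 and 2 hold and $\mathbb H_0^w(\theta)$ is true. Then $\mathbb P(p^{\sup}\le\alpha)\le\alpha$ for every $N$, $T$ and $\alpha\in(0,1)$.*

I call a test with this property *exact*. Inverting it over $\theta$ gives a confidence set for $\bar\beta_h$ that is valid for any strength of the first stage.

### 4.3 Power of the maximized test

Power depends on two features of the instrument panel. Let $\bar\varepsilon(\rho)$ and $\hat\Sigma(\rho)$ be the sample mean and covariance, with divisor $N$, of the paths $\varepsilon_j(\rho)$. The standardized paths are
$$e_j=\hat\Sigma(\rho)^{-1/2}\big(\varepsilon_j(\rho)-\bar\varepsilon(\rho)\big).$$
Let $z$ be $Z_{\cdot0}$ centered and scaled to unit length, with $z=0$ if $Z_{\cdot0}$ is constant. Define
$$\kappa(\rho)^4=\max\Big\{\frac1N\sum_j(1+\|e_j\|^2)^4,\ \frac1N\sum_i(Nz_i^2)^4\Big\},$$
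$$Q_\rho(\eta)=\sup_{\|v\|=1,\ y\in\mathbb R}\frac1N\#\{j:\ |v'e_j-y|\le\eta\}.$$
The first is a standardized eighth moment. The second is the largest share of paths in a slab of half-width $\eta$. If $\hat\Sigma(\rho)$ is singular, set $\kappa(\rho)=\infty$ and $Q_\rho=1$. Write $\bar\kappa$ and $\bar Q(\eta)$ for the suprema over $\rho\in\mathcal R$.

**Theorem 2 (A tail bound for all potential outcomes).** *There is an absolute constant $c$ such that, for every data set, every $(\rho,b)\in\mathcal R\times\mathcal B$ and every $y>0$,*
$$\mathbb P_g(S^g\ge y)\le\max\{Q_\rho(\eta_N),\ 2\bar\Phi(y)\}+c\,\kappa(\rho)^4\eta_N,\qquad \eta_N=N^{-1/48}.$$
*Consequently $p^{\sup}\le\max\{\bar Q(\eta_N),\ 2\bar\Phi(S)\}+c\,\bar\kappa^4\eta_N$.*

The tail bound contains no moment of the potential outcomes and no lower bound on a variance. The proof separates two cases. If no unit dominates the variance, a normal approximation gives the term $2\bar\Phi(y)$. If some unit dominates, its residual makes the denominator of $S$ large unless its path falls in a thin slab. A given population belongs to only one case, which is why the bound is a maximum and not a sum. The remainder is crude and serves only to identify the limit.

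For the limit, let $N\to\infty$ with $T$ fixed. The population, $\rho_0$ and $\theta$ may change with $N$.

**Assumption 3 (Regular instrument).** The $\varepsilon_{i,t}$ are i.i.d. from a fixed nondegenerate law $F$ with a finite eighth moment. For a constant $C$, $|Z_{i,0}|\le C$, and the $Z_{i,0}$ are either all equal or have sample variance at least $1/C$.

Let $q=\max_yF(\{y\})$, so that $q=0$ for continuous innovations.

**Assumption 4 (Regular population).** (a) The potential quantities and $\theta$ are bounded uniformly in $N$. (b) $N/\hat s^2$ and $N/\sum_{i,t}\hat u_{i,t}^2$ are $O_p(1)$.

These assumptions describe where power is evaluated. The test does not use them, and its level does not depend on them. Measure the distance from the null by
$$\Delta_N=N^{-1/2}\sum_{i,t}\pi_{i,t}(\beta_{i,t+h,h}-\theta).$$

**Theorem 3 (Limit of the maximized $p$-value).** *Suppose Assumptions 1–3 hold.*

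*(i) There are constants $\delta_N\to0$, depending only on $(F,T,\mathcal R,C)$, such that with probability tending to one,*
$$p^{\sup}\le\max\{q,\ 2\bar\Phi(S)\}+\delta_N$$
*simultaneously for all $\theta$ and all potential quantities.*

*(ii) If Assumption 4 holds and $\Delta_N$ is bounded, then*
$$p^{\sup}=\max\{q,\ p^{\mathrm{conv}}\}+o_p(1).$$

*(iii) If Assumption 4(a) holds and $|\Delta_N|\to\infty$, then $S\to_p\infty$ and $p^{\sup}\le q+o_p(1)$.*

Suppose $q<\alpha$. Under the null and under local alternatives, the exact and conventional tests then agree unless $p^{\mathrm{conv}}$ is within $o_p(1)$ of $\alpha$. Relative to the conventional test, neither the unknown persistence nor the unrestricted heterogeneity costs power to first order.

The next result shows that the maximization is not vacuous at moderate sample sizes.

**Proposition 1 (A finite critical value).** *Suppose the innovation array has a density on $\mathbb R^{NT}$, the $Z_{i,0}$ are all distinct or all equal, and $N\ge(T+2)(1+2/\alpha)$. Then almost surely there is a finite $y^*$, which does not depend on $\theta$, the treatments or the outcomes, such that $S\ge y^*$ implies $p^{\sup}\le\alpha$.*

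For $T=6$ and $\alpha=0.05$, the condition is $N\ge328$.

**Remark 1 (Dose–response experiments).** Take $\mathcal R=\{0\}$, $Z_{i,0}=0$ and $h=T-1$. Then (1) describes a completely randomized experiment in which each outcome is an arbitrary affine function of $T$ features of the assigned dose. Any linear contrast of the coefficients becomes the first coefficient after a change of basis. Theorems 1 and 2 therefore cover unit-specific response curves in any known finite-dimensional space, such as polynomials of a given degree.

### 4.4 The atom threshold

The floor $q$ in Theorem 3 reflects a limit on every exact procedure. Read $\alpha/0$ as $\infty$.

**Theorem 4 (Best attainable power).** *Suppose Assumptions 1–3 hold.*

*(i) Let $q>0$. Consider any test, possibly randomized and possibly using $\rho_0$ and $F$, that has level $\alpha$ for all potential quantities satisfying $\mathbb H^w_0(\theta)$. In every population with all $\pi_{i,1}\ne0$, its rejection probability is at most $\alpha/q+(qN)^{-1/2}$.*

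*(ii) There is an exact test whose power tends to $\min\{1,\alpha/q\}$ against every sequence in Theorem 3(iii). For $q<\alpha$, one may use the test that rejects when $p^{\sup}\le\alpha$.*

At the 5% level, innovations with 20 equally likely values permit a consistent exact test. Innovations with 19 values do not.

**Remark 2 (A restriction on functional form is necessary).** Let $F$ be continuous and $\pi_{1,1}\neq0$. Suppose responses may be arbitrary smooth functions, with $\beta_{i,t,p}$ read as an expected derivative. Add to $Y_{1,1+h}$ a multiple of a smooth function of $X_{1,1}$ that vanishes below the $1-\epsilon$ quantile of $X_{1,1}$ and has a bounded positive derivative above it. A suitable multiple makes the null true, while the data change with probability at most $\epsilon$. Hence no exact test has power above $\alpha$.

**Remark 3 (Within-unit exchangeability).** To allow unknown unit means in the instrument, Picchetti (2026) assumes only that innovations are exchangeable over time within units. An exact test must then be valid conditionally on each unit's unordered innovations, given which $\varepsilon_{1,1}$ takes at most $T$ values. If $\pi_{1,1}\ne0$, applying inequality (8) in the Appendix to each value bounds power by $\alpha T$. That assumption alone therefore permits no consistent exact test of the weak null when $T<1/\alpha$.

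### 4.5 Spillovers

Now replace the outcome equation of Assumption 1 by
$$Y_{i,t}=Y_{i,t}(\mathbf 0)+\sum_{j=1}^N\sum_{p=0}^{t-1}\beta_{ij,t,p}X_{j,t-p},\tag{2}$$
with arbitrary coefficients. An effect that is common to all units is absorbed by the period intercept. I therefore define $\bar\beta_h$ and $\mathbb H_0^w(\theta)$ using the net direct effect
$$\beta_{j,t,p}:=\beta_{jj,t,p}-\frac1{N-1}\sum_{i\ne j}\beta_{ij,t,p}.$$
This is the effect of a unit's treatment on itself, less its average effect on another unit. It differs from the direct effect by $O(1/N)$ when each unit's total spillover is bounded.

Equation (1) becomes $V_{\cdot t}=a_{\cdot t}+\sum_{s=1}^{t+h}B_{t,s}Z_{\cdot s}$, with $N\times N$ matrices $B_{t,s}$. With $M=I-\mathbf 1\mathbf 1'/N$, the null is $\sum_t\operatorname{tr}(MB_{t,t})=0$. Let $\tilde V$ stack the vectors $MV_{\cdot t}$, and define
$$S_{\mathrm{sp}}=\frac{|\hat A|}{\hat\ell\,\|\tilde V\|},$$
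with the same conventions as for $S$. Let $p^{\sup}_{\mathrm{sp}}$ be its randomization $p$-value, maximized over $\rho\in\mathcal R$ and over all matrices that satisfy the null.

**Theorem 5 (Arbitrary linear spillovers).** *Suppose Assumption 2 holds and Assumption 1 holds with (2).*

*(i) Under the null, $\mathbb P(p^{\sup}_{\mathrm{sp}}\le\alpha)\le\alpha$.*

*(ii) There is an absolute constant $c$ such that, for every $\eta\in[N^{-1/6},1]$, the inequality $S_{\mathrm{sp}}\ge\eta^{-4}$ implies $p^{\sup}_{\mathrm{sp}}\le\bar Q(\eta)+c\,\bar\kappa^4\eta$.*

*(iii) If Assumption 3 holds and $q<\alpha$, there is a constant $y^*$, depending only on $(\alpha,F,T,\mathcal R,C)$, such that with probability tending to one the test rejects every $\theta$ with $S_{\mathrm{sp}}\ge y^*$.*

Suppose the sample variances of the outcomes and treatments are $O_p(1)$, and the estimated first stage $N^{-1}\sum_{i,t}\hat\psi_{i,t}X_{i,t}$ is bounded away from zero. Since $\hat A$ is affine in $\theta$, part (iii) gives an exact confidence set of diameter $O_p(N^{-1/2})$. No information about the network is used.

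## 5 An Example

Let $T=1$, $h=0$ and $Z_{i,0}=0$. Let $X_i=Z_i$ be i.i.d. standard normal, and let $Y_i=\beta_iX_i$ with $\beta_i=\mathbf 1\{i=1\}-1/N$. The average effect is zero. At $\theta=0$, direct calculation gives
$$\hat A=Z_1^2-1+o_p(1),\qquad \hat s=Z_1^2+o_p(1),\qquad \hat\ell\,\hat m=|Z_1|+o_p(1).$$
The conventional statistic converges to $|1-Z_1^{-2}|$. At nominal level 5%, its rejection probability tends to $\mathbb P(Z_1^2<1/2.96)\approx0.44$.

The test fails when the one unit with a positive effect draws a small instrument. Even then, that unit's residual dwarfs all the others. The floor in $S$ responds to this, and $S\to_p0$.

In the same example $S_{\mathrm{sp}}$ converges to $|Z_1-1/Z_1|$, whose 95% quantile is about 15.9. The constant $y^*$ in Theorem 5 therefore cannot be the normal critical value.

## 6 Conclusion

With linear potential outcomes and a continuous instrument, an average dynamic effect can be tested exactly. The test requires no knowledge of the persistence, the innovation law or the size of the effects, and it matches the conventional test to first order. Whether this is possible is decided by the largest atom of the innovation law.

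The main open problem is computational. Practical use requires either an algorithm for $p^{\sup}$ or a much smaller remainder in Theorem 2.

## Appendix

Throughout, $c$ denotes an absolute constant whose value may change.

### Two facts about random permutations

Let $(f_{ij})$ be an $N\times N$ array with $N\ge2$. Let $(\tilde f_{ij})$ be the array with its row and column means removed, and let $U=\sum_if_{i,g(i)}$ for uniform $g$. The variance formula of Hoeffding (1951) gives
$$\sigma^2:=\operatorname{Var}U=\frac1{N-1}\sum_{i,j}\tilde f_{ij}^2\le2\sum_i\mathbb E f_{i,g(i)}^2.\tag{H}$$
If $\sigma>0$, Bolthausen (1984) shows that
$$\sup_y\big|\mathbb P(U-\mathbb EU\le\sigma y)-\Phi(y)\big|\le c\,\sigma^{-3}\sum_i\mathbb E|\tilde f_{i,g(i)}|^3.\tag{B}$$

### The permuted regression

Fix the data and a $\rho$ with $\kappa=\kappa(\rho)<\infty$, and note that $\kappa\ge T+1$. Unless stated otherwise, probabilities refer to $g$ and statistics are evaluated at $(Z^g,V^g)$.

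Put $w_i=e_{g(i)}$ and let $W$ have rows $w_i'$. Then $W'\mathbf 1=0$ and $W'W=NI$. Solving the autoregression gives
$$Z^g_{i,s}=\rho^sZ_{i,0}+d_s+\lambda_s'w_i,\qquad \lambda_s=\hat\Sigma(\rho)^{1/2}(\rho^{s-1},\dots,\rho,1,0,\dots,0)'.$$
The $d_s$ and $\lambda_s$ are nonrandom, and the $\lambda_s$ form a basis of $\mathbb R^T$.

Let $\ell_t\in\mathrm{span}(\lambda_1,\dots,\lambda_{t+h})$ satisfy $\ell_t'\lambda_s=\mathbf 1\{s=t\}$ for $s\le t+h$. Define
$$\psi_{\cdot t}=W\ell_t,\qquad \ell^2=\sum_t\|\ell_t\|^2,\qquad \zeta=\|W'z\|.$$
By (H), $\mathbb E\zeta^2\le2T\le2\kappa$. Let $\Pi$ be the projection on $\mathcal X=\mathrm{span}(\mathbf 1,z,W)$, which contains all the regressors, and let $L_i=N\Pi_{ii}$.

**Lemma 1.** *If $\zeta^2\le N/2$, the permuted panel has full rank, and:*

*(a) $\sum_t\|\hat\psi_{\cdot t}-\psi_{\cdot t}\|^2\le2\ell^2\zeta^2$ and $\ell\le\hat\ell\le\sqrt2\,\ell$;*

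*(b) $\|\Pi f\|^2\le4\{(\mathbf 1'f)^2/N+\|W'f\|^2/N+(z'f)^2\}$ for every $f\in\mathbb R^N$;*

*(c) $L_i\ge1+\|w_i\|^2$ and $N^{-1}\sum_iL_i^4\le(8\kappa)^4$.*

*Proof.* If $z=0$, omit the terms involving $z$. Let $z_\perp=z-WW'z/N$. Then $\|z_\perp\|^2=1-\zeta^2/N\ge1/2$, which gives full rank.

Let $z_{(t)}$ be the component of $z$ orthogonal to $W\lambda_1,\dots,W\lambda_{t+h}$, so that $\|z_{(t)}\|\ge\|z_\perp\|$. Checking the defining inner products shows that
$$\hat\psi_{\cdot t}=\psi_{\cdot t}-(\psi_{\cdot t}'z)\,z_{(t)}/\|z_{(t)}\|^2.$$
The two terms are orthogonal and $|\psi_{\cdot t}'z|\le\|\ell_t\|\zeta$. This gives (a).

Next,
$$\|\Pi f\|^2=(\mathbf 1'f)^2/N+\|W'f\|^2/N+(z_\perp'f)^2/\|z_\perp\|^2,$$
and $(z_\perp'f)^2\le2(z'f)^2+\|W'f\|^2/N$. This gives (b). Taking $f$ to be a coordinate vector yields $1+\|w_i\|^2\le L_i\le4(1+\|w_i\|^2+Nz_i^2)$, and (c) follows by Minkowski's inequality. $\square$

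Now take any array $b$, not necessarily in $\mathcal B$, and let $\bar b_{t,s}$ be its average over units. The vector $V^g_{\cdot t}-\sum_s\bar b_{t,s}Z^g_{\cdot s}$ has entries $a^*_{i,t}+k_{i,t}'w_i$, where $a^*_{i,t}$ is nonrandom and $k_{i,t}=\sum_s(b_{i,t,s}-\bar b_{t,s})\lambda_s$. Let $r_{\cdot t}$ be the residual of $a^*_{\cdot t}$ on $(\mathbf 1,z)$, and define $u_{i,t}=r_{i,t}+k_{i,t}'w_i$. Then
$$\mathbf 1'r_{\cdot t}=z'r_{\cdot t}=0,\qquad\sum_ik_{i,t}=0,\qquad \hat A=\sum_{i,t}b_{i,t,t}+\sum_t\hat\psi_{\cdot t}'u_{\cdot t},\tag{3}$$
and $\hat u_{\cdot t}$ is the regression residual of $u_{\cdot t}$. Put
$$m^2=\max_i\sum_t\big(r_{i,t}^2+\|k_{i,t}\|^2\big).$$
Then $\|u_{i\cdot}\|^2\le m^2(1+\|w_i\|^2)$ and $\mathbb E\|u_{i\cdot}\|^2\le m^2$.

### Proof of Theorem 1

Under the null, the true pair $(\rho_0,b)$ lies in $\mathcal R\times\mathcal B$. At that pair, $(Z^g,V^g)$ is the data set that the permuted innovations would have produced. The statistic is thus a fixed function of an array whose law is invariant under permutations of the units. By Lehmann and Romano (2005, Section 15.2), $\mathbb P(p(\rho_0,b)\le\alpha)\le\alpha$ under the law of the data. Finally, $p^{\sup}\ge p(\rho_0,b)$. $\square$

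### Proof of Theorem 2

Write $\eta=\eta_N$, so that $N=\eta^{-48}$. We may assume $\kappa\eta\le1/100$ and $y\ge\eta$, since otherwise the bound exceeds one for a suitable $c$.

Because $b\in\mathcal B$, the first term of $\hat A$ in (3) vanishes. If $m=0$, then $S^g=0$. Otherwise, $S^g$ is unchanged when the $\psi$'s or the $u$'s are rescaled by a common factor, so we normalize $\ell=m=1$. Define
$$\xi_i=\psi_{i\cdot}'u_{i\cdot},\qquad A=\sum_i\xi_i,\qquad s^2=\sum_i\xi_i^2.$$
Here $\xi_i=f_i(w_i)$, with $f_i(x)=\sum_t(\ell_t'x)(r_{i,t}+k_{i,t}'x)$. These functions satisfy $|f_i(x)|\le1+\|x\|^2$, and $\sum_if_i\equiv0$ by (3). Hence
$$\mathbb EA=0,\qquad\sigma^2:=\operatorname{Var}A=\frac N{N-1}\sum_i\operatorname{Var}\xi_i,\qquad\sum_i\mathbb E\xi_i^4\le N\kappa^4.\tag{4}$$

*Step 1 (removing the regression).* Let
$$D^2=4\sum_t\big\{(\mathbf 1'u_{\cdot t})^2/N+\|W'u_{\cdot t}\|^2/N+(z'u_{\cdot t})^2\big\}.$$
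By (3), each of $\mathbf 1'u_{\cdot t}$, $W'u_{\cdot t}$ and $z'u_{\cdot t}$ has mean zero. So (H) gives
$$\mathbb ED^2\le\frac8N\sum_i\mathbb E\big[(1+\|w_i\|^2)\|u_{i\cdot}\|^2\big]+8\sum_iz_i^2\,\mathbb E\|u_{i\cdot}\|^2\le16\kappa^2.$$
The event $G=\{\zeta\le\eta^{-3},\ D\le\eta^{-3}\}$ therefore fails with probability at most $18\kappa^2\eta^6$.

On $G$, Lemma 1 applies and $\sum_t\|\Pi u_{\cdot t}\|^2\le D^2$. The vectors $\hat\psi_{\cdot t}$, $\hat\psi_{\cdot t}-\psi_{\cdot t}$ and $\hat u_{\cdot t}-u_{\cdot t}$ lie in $\mathcal X$, and $\|\hat u_{\cdot t}-u_{\cdot t}\|\le\|\Pi u_{\cdot t}\|$. In particular $|\hat A-A|\le\sqrt2\,\zeta D$. Every $f\in\mathcal X$ satisfies $|f_i|\le\|f\|\sqrt{L_i/N}$, so
$$\|\hat\psi_{i\cdot}\|\le\sqrt{2L_i},\qquad\|\hat\psi_{i\cdot}-\psi_{i\cdot}\|\le\zeta\sqrt{2L_i/N},\qquad\|\hat u_{i\cdot}-u_{i\cdot}\|\le D\sqrt{L_i/N}.$$
Since $\|u_{i\cdot}\|\le\sqrt{L_i}$, it follows that $|\hat\psi_{i\cdot}'\hat u_{i\cdot}-\xi_i|\le\sqrt{2/N}\,L_i(D+\zeta)$. Lemma 1(c) now gives $|\hat s-s|\le12\kappa(D+\zeta)$ and $L_i\le8\kappa N^{1/4}$. Thus, on $G$,
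$$|\hat A-A|\le2\eta^{-6},\qquad|\hat s-s|\le\eta^{-4},\qquad\max_i\|\hat u_{i\cdot}-u_{i\cdot}\|\le\eta^{14}.\tag{5}$$

*Step 2 (no dominant unit: $\sigma\ge\eta^{-13}$).* By (4), $\sum_i\mathbb E\xi_i^4\le\kappa^4\eta^4\sigma^4$. The Cauchy–Schwarz inequality gives
$$\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3\le\sigma\Big(16\sum_i\mathbb E\xi_i^4\Big)^{1/2}\le4\kappa^2\eta^2\sigma^3.$$
By (B), the distribution function of $A/\sigma$ is within $c\kappa^2\eta^2$ of $\Phi$.

Moreover $\mathbb Es^2\ge(1-1/N)\sigma^2$ by (4), and $\operatorname{Var}(s^2)\le2\kappa^4\eta^4\sigma^4$ by (H). Chebyshev's inequality gives $\mathbb P(s<(1-\eta)\sigma)\le2\kappa^4\eta^2$.

On $G\cap\{s\ge(1-\eta)\sigma\}$, (5) shows that $S^g\ge y$ implies $|A|/\sigma\ge(1-2\eta)y-\eta$. Uniformly in $y>0$, we have $\bar\Phi((1-2\eta)y-\eta)\le\bar\Phi(y)+c\eta$. Hence
$$\mathbb P(S^g\ge y)\le2\bar\Phi(y)+c\kappa^4\eta.$$

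*Step 3 (a dominant unit: $\sigma<\eta^{-13}$).* Take a unit $i$ that attains the maximum defining $m$. Write $u_{i\cdot}=r+Kw_i$, where $\|r\|^2+\|K\|_F^2=1$. We claim that
$$\mathbb P(\|u_{i\cdot}\|<\eta^{3/2})\le Q_\rho(\eta)+4\kappa\eta.$$

If $\|K\|_{\mathrm{op}}\ge\sqrt\eta$, project on the leading left singular vector of $K$. This gives $\|u_{i\cdot}\|\ge\sqrt\eta\,|v'w_i-y_0|$ for a fixed unit vector $v$ and a fixed $y_0$. Since $w_i$ is uniform on the $e_j$, the probability is at most $Q_\rho(\eta)$.

Otherwise $\mathbb E\|Kw_i\|^2=\|K\|_F^2\le\kappa\eta$ and $\|r\|\ge3/4$. The event then requires $\|Kw_i\|\ge1/2$, which has probability at most $4\kappa\eta$. This proves the claim.

On $G\cap\{\|u_{i\cdot}\|\ge\eta^{3/2}\}$, (5) gives $\hat m\ge\eta^{3/2}/2$. Recall that $N^{1/3}=\eta^{-16}$, $\hat\ell\ge1$ and $y\ge\eta$. So $S^g\ge y$ implies $|\hat A|\ge\eta^{-27/2}/2$, and hence $|A|\ge\eta^{-27/2}/4$. By Chebyshev's inequality this has probability at most $16\sigma^2\eta^{27}\le16\eta$. Therefore
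$$\mathbb P(S^g\ge y)\le Q_\rho(\eta)+c\kappa^4\eta.$$

Since $\sigma$ is nonrandom, Steps 2 and 3 together prove the tail bound. The bound on $p^{\sup}$ follows by setting $y$ equal to the observed statistic, or letting $y\to\infty$ if it is infinite. $\square$

### Proof of Theorem 3

*(i)* Probabilities in this part refer to the data. We have $\varepsilon_i(\rho)=\Gamma\varepsilon_i+\gamma Z_{i,0}$, where $\Gamma$ is unit lower triangular. The entries of $\Gamma$, $\Gamma^{-1}$ and $\gamma$ are bounded uniformly over $\rho,\rho_0\in\mathcal R$.

Let $v_0$ be the sample variance of $Z_{\cdot0}$. By the law of large numbers, uniformly in $\rho$,
$$\hat\Sigma(\rho)=\operatorname{Var}(F)\,\Gamma\Gamma'+v_0\gamma\gamma'+o_p(1).$$
With probability tending to one, its eigenvalues therefore lie in a fixed compact subset of $(0,\infty)$. The eighth moment then gives $\bar\kappa\le\kappa_0$ for a constant $\kappa_0$, again with probability tending to one.

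On this event, every standardized projection has the form $v'e_j=\tau'\varepsilon_j+\tau_0Z_{j,0}+\text{constant}$, with $\max_s|\tau_s|\ge c_0$ for a constant $c_0>0$. Let $Q_F(\eta)=\sup_yF([y-\eta,y+\eta])$. For any fixed such $(\tau,\tau_0)$ and any $y$, condition on all coordinates of $\varepsilon_j$ except the one with the largest coefficient. This gives
$$\mathbb P(|\tau'\varepsilon_j+\tau_0Z_{j,0}-y|\le\eta)\le Q_F(\eta/c_0).$$

Slabs in $\mathbb R^{T+1}$ form a Vapnik–Chervonenkis class, and the points $(\varepsilon_j,Z_{j,0})$ are independent. By symmetrization and Sauer's lemma, empirical frequencies of slabs differ from their expectations by $O_p(\sqrt{\log N/N})$, uniformly over slabs. Hence, uniformly in $\eta$,
$$\bar Q(\eta)\le Q_F(\eta/c_0)+o_p(1).\tag{6}$$
All these bounds depend only on $(F,T,\mathcal R,C)$, and $Q_F(\eta)\downarrow q$ as $\eta\downarrow0$. Theorem 2 now gives (i).

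*Orders of magnitude.* Take $\rho=\rho_0$. The eigenvalue bounds show that $\ell$, $1/\ell$ and the $\|\lambda_s\|$ are $O_p(1)$. Statements (4) and (5) concern only the term $\sum_t\hat\psi_{\cdot t}'u_{\cdot t}$ in (3), so they apply to any $b$. Also $\max_j\|e_j\|^2\le\kappa N^{1/4}$. Undoing the normalization, we obtain
$$\hat A-\sum_{i,t}b_{i,t,t}=O_p(m\sqrt N),\qquad\hat s=O_p(m\sqrt N),\qquad N^{1/3}\hat\ell\,\hat m=O_p(mN^{11/24}).\tag{7}$$

At the true $b$, the permuted data have the same law as the observed data. Under Assumption 4(a), the $k_{i,t}$ and $a^*_{i,t}$ are uniformly $O_p(1)$. Since $\max_i|z_i|=O(N^{-1/2})$, so are the $r_{i,t}$. Thus (7) holds for the observed data with $m=O_p(1)$.

*(iii)* By (7), $\hat A=\sqrt N\Delta_N+O_p(\sqrt N)$ and the denominator of $S$ is $O_p(\sqrt N)$. So $S\to_p\infty$, and (i) applies.

*(ii)* By (7) and Assumption 4(b), $S=O_p(1)$, and $S=|\hat A|/\hat s$ with probability tending to one. Part (i) gives the upper bound. For the lower bound we exhibit two sharp nulls, both with $\rho=\rho_0$.

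First take $b=0$. Then $k_{i,t}=0$, and $r_{\cdot t}$ is the residual of the observed $V_{\cdot t}$ on $(\mathbf 1,z)$. The eighth moment gives $m=O_p(N^{1/8})$. Without normalization,
$$\sigma^2=\frac N{N-1}\sum_i\Big\|\sum_tr_{i,t}\ell_t\Big\|^2.$$
The matrix $(\ell_t'\lambda_s)_{t,s\le T-h}$ is unit triangular with $O_p(1)$ entries, so $\sum_{i,t}r_{i,t}^2=O_p(\sigma^2)$. The sum $\sum_{i,t} r_{i,t}^2$ is at least the observed residual sum of squares. Assumption 4(b) therefore gives $N/\sigma^2=O_p(1)$.

It follows that $\sigma/(\ell m)$ is at least of order $N^{3/8}$, which exceeds $\eta_N^{-13}$, so Step 2 applies. Here $\mathbb E\xi_i=0$, so $\mathbb Es^2=(1-1/N)\sigma^2$. Under permutation, $\hat s/\sigma\to1$ and $\hat A/\sigma$ is asymptotically standard normal. On $G$ we have $\hat m\le2m$, so the floor is $O_p(N^{11/24})=o_p(\sigma)$. Hence $p(\rho_0,0)=2\bar\Phi(S)+o_p(1)$.

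Second, suppose $q>0$ and let $\varepsilon^\circ$ be an atom of mass $q$. With probability tending to one, some unit $i$ has $\varepsilon_{i,1}=\varepsilon^\circ$. Set $b_{j,1,1}=1-N\mathbf 1\{j=i\}$ and all other entries to zero, so that $b\in\mathcal B$.

A share $q+o_p(1)$ of permutations have $\varepsilon_{g(i),1}=\varepsilon^\circ$, and hence $Z^g_{i,1}=Z_{i,1}$. For these, the imputed data coincide with those imputed by the array $b'$ that has $b'_{j,1,1}=1$ for all $j$ and zeros elsewhere. For $b'$ we have $m=O_p(N^{1/8})$. So (7) gives $\hat A=N+O_p(N^{5/8})$ and a denominator of order $O_p(N^{5/8})$. The permuted statistic diverges while the observed one is $O_p(1)$. Hence $p(\rho_0,b)\ge q-o_p(1)$. $\square$

### Proof of Proposition 1

*Step 1 (general position).* Let $n=T+2$. Almost surely the following holds for every $g$ and every set of $n+1$ units. Restricted to that set, the $T$ vectors $(Z_{g(i),s})_i$, $s\ge1$, are linearly independent modulo the three fixed vectors $\mathbf 1$, $(Z_{i,0})_i$ and $(Z_{g(i),0})_i$.

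It follows that, for every $\rho$ and $g$, the matrix $\hat\Sigma(\rho)$ is nonsingular and the permuted panel has full rank. It also follows that, for nonzero $(f_0,f_1,v)$, the expression $f_0+f_1z_i+v'w_i$ vanishes for at most $n$ units. Here $f_1$ is omitted if $z=0$, and the case $v=0$ uses that the $z_i$ are distinct.

*Step 2 (perfect fits are rare).* Fix $\rho$ and arrays $(r,k)$ that satisfy the constraints in (3) with $m=1$. Fix a $t$ for which $(r_{\cdot t},k_{\cdot t})\ne0$. Let $E$ be the set of permutations with $\hat m=0$. We show that $\mathbb P_g(E)\le\alpha$.

For $g\in E$ there are coefficients $f=(f_0,f_1,v)$ such that each function
$$\phi_i(x)=r_{i,t}+k_{i,t}'x-f_0-f_1z_i-v'x$$
vanishes at $e_{g(i)}$. Some $\phi_i$ is not identically zero. Otherwise (3) would force $v=0$, $k_{\cdot t}=0$ and $r_{\cdot t}=0$. Choose one such $i$.

By Step 1, $\phi_i$ has at most $n$ zeros among the $e_j$. So at least $N-n$ units $j$ have $\phi_i(e_{g(j)})\ne0$. For each of them, let $g'$ be $g$ with the values at $i$ and $j$ exchanged.

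Under $g'$, the coefficients $f$ fit all units except $i$ and possibly $j$. Two coefficient vectors that each fit all but two units agree on at least $N-4>n$ units, so they are equal. Thus $g'$ determines $f$. It then determines $i$ up to two choices and $g(i)$ up to $n$ choices, and these determine $(g,j)$. Counting pairs gives $|E|(N-n)\le2n\,N!$. Hence $\mathbb P_g(E)\le2n/(N-n)\le\alpha$.

*Step 3 (compactness).* Suppose no $y^*$ exists. Then there are $y_\nu\to\infty$ and parameters $(\rho,r,k)_\nu$, normalized to $m=1$, with $\mathbb P_g(S^g\ge y_\nu)>\alpha$. Along a subsequence the parameters converge and the set $\{g:S^g\ge y_\nu\}$ is constant.

For each $g$, the quantities $\hat A$, $\hat\ell>0$ and $\hat m$ are continuous in the parameters. So at the limit $\hat m=0$ on that set, contradicting Step 2. $\square$

### Proof of Theorem 4

*(i)* Probabilities refer to the data. Let $\varphi$ be the test and $\varepsilon^\circ$ an atom of mass $q$. For each unit $i$, put
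$$x_i^\circ=X_{i,1}(0)+\pi_{i,1}(\rho_0Z_{i,0}+\varepsilon^\circ).$$
Modify the population by adding $-\sqrt N\Delta_N(X_{i,1}-x_i^\circ)/\pi_{i,1}$ to $Y_{i,1+h}$. The new population satisfies Assumption 1 and the null. It generates the same data as the original whenever $\varepsilon_{i,1}=\varepsilon^\circ$. In the original population, therefore,
$$\mathbb E\big[\varphi\,\mathbf 1\{\varepsilon_{i,1}=\varepsilon^\circ\}\big]\le\alpha.\tag{8}$$
Average (8) over $i$, and let $\hat q$ be the share of units at the atom in period 1. Then
$$q\,\mathbb E\varphi\le\alpha+\mathbb E|\hat q-q|\le\alpha+\sqrt{q/N}.$$

*(ii)* Let $\alpha_N=\max\{\alpha,q+\delta_N\}$, a deterministic sequence. Reject with probability $\alpha/\alpha_N$ when $p^{\sup}\le\alpha_N$. This test is exact by Theorem 1. By Theorem 3(i) and (iii), $\mathbb P(p^{\sup}\le\alpha_N)\to1$. Its power thus tends to $\lim\alpha/\alpha_N=\min\{1,\alpha/q\}$. If $q<\alpha$, then $\alpha_N=\alpha$ for large $N$. $\square$

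### Proof of Theorem 5

Part (i) is proved as Theorem 1. Part (iii) follows from (ii) and (6): fix $\eta\le 1$ with $Q_F(\eta/c_0)+c\kappa_0^4\eta<\alpha$, and set $y^*=\eta^{-4}$.

For (ii), fix $\rho$ and matrices satisfying the null. It suffices to show that
$$\mathbb P_g(S^g_{\mathrm{sp}}\ge\eta^{-4})\le Q_\rho(\eta)+c\kappa^4\eta.$$
We may assume $\kappa\eta\le1/100$ and normalize $\ell=1$. Let $\omega$ stack the columns of $W$. Then $\mathbb E\omega=0$ and $\mathbb E\omega\omega'=\frac N{N-1}(I_T\otimes M)$.

Write $\tilde V=a+K\omega$ with nonrandom $a$ and $K$, where we may take $K=K(I_T\otimes M)$. If $\tilde V\equiv0$ there is nothing to prove. Otherwise normalize
$$\mathbb E\|\tilde V\|^2=\|a\|^2+\tfrac N{N-1}\|K\|_F^2=1.$$

*Step 1 (quadratic forms).* We show that, for any vector $f$ and matrix $H$,
$$\operatorname{Var}(f'\omega+\omega'H\omega)\le c\kappa^4(\|f\|^2+\|H\|_F^2).\tag{9}$$
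The linear part has variance at most $2\|f\|^2$. The quadratic part is a sum of $T^2$ blocks of the form $\sum_{i,j}H_{ij}w_{i,k}w_{j,l}$. By (H), the terms of a block with $i=j$ have variance at most $2\kappa^2\sum_iH_{ii}^2$.

For the remaining terms, consider $\mathbb E[w_{i,k}w_{j,l}w_{i',k}w_{j',l}]$ with $i\ne j$, $i'\ne j'$ and $d\in\{2,3,4\}$ distinct units. It is a sum over $d$ distinct paths, divided by $N(N-1)\cdots(N-d+1)$. By inclusion–exclusion, that sum is a combination with bounded coefficients of products of unrestricted sums, indexed by partitions of the four factors.

A partition with a singleton contributes zero, because the $e_j$ are centered. Two pairs contribute at most $N^2$ in absolute value, and a single part at most $N\kappa^2$. So the expectation is at most $c\kappa^2N^{2-d}$ in absolute value.

Each $(i,j)$ has at most $cN^{d-2}$ partners $(i',j')$ of type $d$. Using $2|H_{ij}H_{i'j'}|\le H_{ij}^2+H_{i'j'}^2$, the off-diagonal part of the block has second moment at most $c\kappa^2\sum_{i,j}H_{ij}^2$. Adding standard deviations over blocks and using $T\le\kappa$ gives (9).

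*Step 2 (the outcomes reveal their scale).* We show that
$$\mathbb P(\|\tilde V\|<\eta^3/2)\le Q_\rho(\eta)+c\kappa^4\eta.\tag{10}$$
If $\|K\|_{\mathrm{op}}\le\eta$, then (9) gives $\operatorname{Var}\|\tilde V\|^2\le c\kappa^4\eta^2$, and Chebyshev's inequality gives (10).

Otherwise $\|\tilde V\|\ge\eta|v'\omega-y_0|$, where $v$ is the leading right singular vector of $K$ and $y_0$ is fixed. Write $v'\omega=\sum_iv_i'w_i$, where $\sum_iv_i=0$ and $\sum_i\|v_i\|^2=1$. It remains to bound $\mathbb P(|v'\omega-y_0|<\eta^2/2)$. We separate spread from concentrated coefficient vectors, a standard device for small-ball estimates (see Rudelson and Vershynin, 2008).

Suppose $\max_i\|v_i\|\le\eta$. The sum has variance $N/(N-1)$, and $\sum_i\mathbb E|v_i'w_i|^3\le\kappa^{3/2}\eta$. By (B), the probability is at most $\eta^2+c\kappa^{3/2}\eta$.

Suppose instead that, say, $\|v_1\|>\eta$. Draw a uniform permutation $g'$ and an independent uniform index $J$. Let $I=g'^{-1}(J)$, and obtain $g$ from $g'$ by exchanging the values at $1$ and $I$. The index $I$ is uniform and independent of $g'$, so $g$ is uniform. We have
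$$v'\omega=v_1'e_J+\sum_{i\ne1}v_i'e_{g'(i)}+R,\qquad R=\mathbf 1\{I\ne1\}\,v_I'(e_{g'(1)}-e_J).$$
By the Cauchy–Schwarz inequality, $\mathbb E|R|\le2\sqrt{T/N}\le2\sqrt\kappa\,\eta^3$. Thus $|R|>\eta^2/2$ with probability at most $4\sqrt\kappa\,\eta$. When $|R|\le\eta^2/2$, the event requires $v_1'e_J$ to lie within $\eta^2$ of a function of $g'$. This has probability at most $Q_\rho(\eta)$, which proves (10).

*Step 3 (conclusion).* Let $A=\sum_t\psi_{\cdot t}'MV^g_{\cdot t}$. Since $\mathbb E[W\lambda_s\ell_t'W']=\frac N{N-1}(\ell_t'\lambda_s)M$, the mean of $A$ is proportional to $\sum_t\operatorname{tr}(MB_{t,t})$, which is zero. Also $A=\omega'\Lambda(a+K\omega)$, where $\Lambda=(\ell_1,\dots,\ell_{T-h})\otimes I_N$ has operator norm at most one. So (9) gives $\mathbb EA^2\le c\kappa^4$.

Outside an event of probability $2\kappa\eta^2$, we have $\zeta\le1/\eta$, and hence $\zeta^2\le N/2$. Lemma 1(a) then gives $|\hat A-A|\le\sqrt2\,\|\tilde V\|/\eta$ and $\hat\ell\ge1$. If also $\|\tilde V\|\ge\eta^3/2$, then $S^g_{\mathrm{sp}}\ge\eta^{-4}$ implies
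$$|A|\ge\tfrac12\eta^{-4}\|\tilde V\|\ge\frac1{4\eta}.$$
By Chebyshev's inequality this has probability at most $c\kappa^4\eta^2$. Together with (10), this proves (ii). $\square$
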